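# OPTIMISTIC PREFERENCE EXPLORATION THROUGH POSTERIOR COVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A preference learner can explore by drawing two reward functions and querying the response with the highest sampled score. A recent theorem bounds the Bayesian regret of this rule when the draws are approximate and arbitrarily dependent. We give a short, elementary proof of the whole theorem. The main step applies the law of total covariance to a single preference label. Together with one identity for the logistic function, it replaces the original mutual-information and covering argument. We also prove the required log-concave tail bound in a few lines. The proof covers arbitrary and log-concave priors and improves the constants in both terms of the bound.

## 1 INTRODUCTION

Exploration is affordable when a learner can lose reward only where it is uncertain, and its queries reduce that uncertainty. A regret proof needs a measure of uncertainty that supports both claims. This choice determines how much machinery the proof requires.

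Anonymous (2026), henceforth the OLE paper, studies Optimistic Learning with Ensembles under logistic preference feedback. Its Theorem 3.1 bounds the regret of maximizing over two approximate posterior draws. The proof bounds regret by posterior variance, converts variance into mutual information, and controls that information by discretizing the parameter and comparing laws of adaptive transcripts. It also imports a tail inequality of Lovász & Vempala (2007). We ask: *can the posterior variances be summed directly, without losing any constant?*

We show that they can, through **a covariance bound for logistic labels**. In expectation, a binary label lowers the posterior covariance by an explicit matrix of rank at most one. A logistic identity shows that this decrease is large in the queried direction, and a log-determinant then telescopes. The potential comes from the analysis of linear observations by Hamidi & Bayati (2021).

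We also give **a direct proof of the tail bound**, by computing the variance of a truncated exponential variable. One pathwise inequality, condensed from the OLE paper, connects these two facts to regret.

## 2 TWO-SAMPLE PREFERENCE EXPLORATION

In round $t$, the learner receives a prompt $x_t$, a shortlist $\mathcal Y_t$ of at most $K$ responses and a reference response. Let $g_\theta(x_t,y)$ be the reward of $y$ minus that of the reference under parameter $\theta$. The learner draws $\theta_t^{(1)},\theta_t^{(2)}$, selects

$$
y_t\in\arg\max_{y\in\mathcal Y_t}\ \max_{i=1,2}g_{\theta_t^{(i)}}(x_t,y),\tag{1}
$$

and observes a label $b_t\in\{0,1\}$. The larger of two numbers is their mean plus their population standard deviation, so (1) is the OLE rule with $N=2$ and $a_t=1$.

### 2.1 Model and regret

**Assumption 2.1 (Bounded linear preferences).** The parameter $\theta^\star$ has prior $\Pi_0$ on a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior, on which $\|\theta\|\le B$. Rewards lie in $[0,1]$, and

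$$
g_\theta(x,y)=\psi(x,y)^\top\theta,\qquad\|\psi(x,y)\|\le S.
$$

Given $\theta^\star$ and everything observed before it, $b_t$ is Bernoulli with mean $\sigma(g_{\theta^\star}(x_t,y_t))$, where $\sigma(u)=1/(1+e^{-u})$. Prompts, shortlists, references, draws and tie breaks are conditionally independent of $\theta^\star$ given their past.

Let $\mathcal G_t$ contain everything observed before the draws of round $t$, and let $\mathcal F_t$ add those draws and $y_t$. Only the labels contribute to Bayes' formula, so the posterior after $t$ rounds is

$$
\Pi_t(d\theta)\propto\Pi_0(d\theta)\prod_{j\le t}\sigma\big((2b_j-1)g_\theta(x_j,y_j)\big).\tag{2}
$$

For the same reason, $\theta^\star$ has law $\Pi_{t-1}$ given either $\mathcal G_t$ or $\mathcal F_t$.

Write $\Sigma_t$ for the covariance of $\Pi_t$. Write $\mu_t(y)$ and $s_t(y)$ for the mean and standard deviation of $g_\theta(x_t,y)$ under $\Pi_{t-1}$. The query regret is

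$$
R_T=\sum_{t=1}^T r_t,\qquad r_t=\max_{y\in\mathcal Y_t}g_{\theta^\star}(x_t,y)-g_{\theta^\star}(x_t,y_t)\in[0,1].
$$

We assume $S>0$, since otherwise $R_T=0$.

## 3 THE LEARNING GUARANTEE

The constants of the OLE paper are

$$
\lambda=\tfrac12\sigma'(1),\qquad L_K=1+\log(2K),\qquad\Gamma_T=d\log(1+2BS\sqrt T)+\tfrac18,
$$

$$
C_K^2=\begin{cases}\min\{2d,\,2K,\,L_K^2+2L_K+2\}&\text{if }\Pi_0\text{ has a log-concave density},\\[2pt]\min\{2d,\,2K\}&\text{otherwise}.\end{cases}
$$

Our argument replaces $\Gamma_T$ by

$$
\gamma_T=\tfrac12\log\det(I+TS^2\Sigma_0)+\lambda.
$$

Since $\Sigma_0\preceq B^2I$ and $\lambda\le1/8$, we have $\gamma_T\le d\log\sqrt{1+B^2S^2T}+1/8\le\Gamma_T$.

**Theorem 3.1 (Regret with two dependent approximate draws).** *Let Assumption 2.1 hold and select by (1). Suppose that, given $\mathcal G_t$, each draw has law $\nu_t$ on $\Theta$. Their joint law may be arbitrary. Let $e_t=W_2(\nu_t,\Pi_{t-1})$ be the quadratic Wasserstein distance to the posterior. Then*

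$$
\mathbb ER_T\le\min\Big\{T,\ C_K\sqrt{T\gamma_T/\lambda}+(1+\sqrt2)\,S\sum_{t=1}^T\mathbb Ee_t\Big\}.\tag{3}
$$

Theorem 3.1 of the OLE paper is (3) with the larger constants $\Gamma_T$ and $2\sqrt2$ in place of $\gamma_T$ and $1+\sqrt2$. It therefore follows for both classes of priors.

The proof combines two inequalities:

$$
\sum_{t=1}^T\mathbb E\,s_t(y_t)^2\le\gamma_T/\lambda,\tag{4}
$$

$$
\mathbb E[r_t\mid\mathcal G_t]\le C_K\sqrt{\mathbb E[s_t(y_t)^2\mid\mathcal G_t]}+(1+\sqrt2)Se_t.\tag{5}
$$

Appendix B.1 proves (4) and the tail bound. Appendix B.2 proves (5) and sums it over the rounds.

## 4 RELATED WORK

Replacing the true optimal value by a posterior-sampled one is the starting point of Russo & Van Roy (2014). Russo & Van Roy (2016) charge regret to information through Cauchy–Schwarz. Neu et al. (2022) extend this to contextual logistic bandits by covering the parameter space. The OLE paper adds dependent approximate draws, and its proof is the only earlier proof of the theorem that we know.

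The closest precedent for (4) is Hamidi & Bayati (2021). They combine expected covariance reduction with concavity of the log-determinant, for general priors and observations with linear mean. Li & Luo (2024) extend the covariance reduction to predictable noise variances. Lower bounds on logistic secant slopes are also familiar in bandit analysis (Faury et al., 2020).

Our tail inequality is a one-sided form of Lemma 5.17 of Lovász & Vempala (2007). Its proof draws on the comparison of monotone-hazard laws with exponential laws in reliability theory (Barlow & Marshall, 1964).

## 5 DISCUSSION AND CONCLUSION

Posterior covariance accounts for both the cost of a query and the progress made from its label. Inequality (4) holds for every selection rule, so it also supplies the variance bound used in the OLE paper's results for larger ensembles. Our argument does not bound the mutual information itself, which that paper does as an intermediate step.

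## A POSITIONING AND SCOPE

**What is removed.** The original bound on the sum of variances uses:

- a net of $\Theta$ and a volume estimate;
- a relative-entropy chain rule for adaptive transcripts;
- upper and lower bounds on Bernoulli relative entropy;
- a decomposition of information over the net, with a mixture identity;
- a chain rule for information across rounds.

Lemma B.1 replaces all of these by one telescoping covariance inequality. Lemma B.2 proves the part of the imported tail bound that the theorem needs.

**What is retained.** The transport of each draw to the posterior and the standardized maximum in Appendix B.2 come from the OLE paper. We shorten that argument and obtain its $2d$ and $2K$ bounds from one calculation.

**Why the linear result does not suffice.** Logistic labels violate the linear-mean assumption of Hamidi & Bayati (2021). Adapting their method by separately bounding the slope below by $2\lambda$ and the label variance above by $1/4$ loses a factor $1/(8\lambda)\approx1.27$ in the leading term of (4). That would miss the stated theorem for large $T$. Identity (6) cancels the label variance exactly. A fixed regularizer also avoids their induction on the horizon and their variational matrix inequality.

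**Imported results.** Beyond elementary probability and linear algebra, we use only Prékopa's (1973) theorem: if $f\ge0$ is log-concave on $\mathbb R^d\times\mathbb R$, then $z\mapsto\int f(\theta,z)\,d\theta$ is log-concave. The case of arbitrary priors needs neither this theorem nor Lemma B.2.

## B PROOFS

### B.1 Covariance and tails

**Lemma B.1 (Total queried variance).** *Under Assumption 2.1, inequality (4) holds for every prior and every selection rule.*

*Proof.* Condition on $\mathcal F_t$, and abbreviate $\psi=\psi(x_t,y_t)$, $s=s_t(y_t)$ and $G=\psi^\top\theta^\star\in[-1,1]$. Define $z$ by $\sigma(z)=\mathbb Eb_t=\mathbb E\sigma(G)$, so that $\operatorname{Var}b_t=\sigma'(z)$. The standardized label and its covariance with the parameter are

$$
\xi=\frac{b_t-\sigma(z)}{\sqrt{\sigma'(z)}},\qquad v=\mathbb E[\xi\theta^\star].
$$

From $\sigma'=\sigma(1-\sigma)$ and $\sigma(u)/(1-\sigma(u))=e^u$ we get

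$$
\frac{\sigma(u)-\sigma(z)}{\sqrt{\sigma'(u)\sigma'(z)}}=2\sinh\frac{u-z}{2}.\tag{6}
$$

Since $\mathbb E\xi=0$, $\sigma'(G)\ge2\lambda$ and $2x\sinh(x/2)\ge x^2$,

$$
\psi^\top v=\mathbb E[(G-z)\xi]=\mathbb E\Big[\sqrt{\sigma'(G)}\;2(G-z)\sinh\frac{G-z}{2}\Big]\ge\sqrt{2\lambda}\,\mathbb E(G-z)^2\ge\sqrt{2\lambda}\,s^2.\tag{7}
$$

Put $Q_t=\Sigma_t+I/(TS^2)$. Every function of a binary label is affine in it, so $\mathbb E[\theta^\star\mid b_t]=\mathbb E\theta^\star+\xi v$. The law of total covariance therefore gives $\mathbb EQ_t=Q_{t-1}-vv^\top$. The concave function $\log\det$ lies below its tangent at $Q_{t-1}$, where its gradient is $Q_{t-1}^{-1}$. Hence

$$
\log\det Q_{t-1}-\mathbb E\log\det Q_t\ \ge\ v^\top Q_{t-1}^{-1}v\ \ge\ \frac{(\psi^\top v)^2}{s^2+1/T}\ \ge\ 2\lambda\Big(s^2-\frac1T\Big).
$$

The second inequality is Cauchy–Schwarz with $\psi^\top Q_{t-1}\psi\le s^2+1/T$. The third uses (7) and $s^4\ge s^4-1/T^2$.

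Now take unconditional expectations and sum over $t$. Since $Q_T\succeq I/(TS^2)$,

$$
2\lambda\sum_{t=1}^T\mathbb E\,s_t(y_t)^2\le\log\det(I+TS^2\Sigma_0)+2\lambda=2\gamma_T.\qquad\square
$$

**Lemma B.2 (Log-concave upper tail).** *Let $Z$ be an atomless real random variable with $\mathbb EZ^2\le1$, such that $z\mapsto\Pr(Z>z)$ is log-concave. Then $\Pr(Z>u)\le e^{1-u}$ for all $u>0$.*

*Proof.* The function $H(z)=-\log\Pr(Z>z)$ is nonnegative, nondecreasing and convex. Put $h=H(u)$, which we may assume finite, and let $W=\min\{H(Z),h\}$. Then

$$
|W-H(0)|\le\frac hu|Z|.
$$

For $Z\le u$, this holds because the chord slope of $H$ from $0$ to $Z$ is nonnegative and at most that from $0$ to $u$. For $Z>u$, the left side is at most $h$.

The variable $e^{-H(Z)}$ is uniform, so $H(Z)$ is standard exponential. Thus $\mathbb EW=1-e^{-h}$ and $\mathbb EW^2=2-2(1+h)e^{-h}$. Chebyshev's inequality gives $e^{-2h}\le e^{-h}\le u^{-2}$, so

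$$
\frac{h^2}{u^2}\ \ge\ \operatorname{Var}W\ =\ 1-2he^{-h}-e^{-2h}\ \ge\ 1-\frac{2h+1}{u^2}.
$$

Therefore $(h+1)^2\ge u^2$, that is, $h\ge u-1$. $\square$

### B.2 Regret under arbitrary dependence

*Proof of Theorem 3.1.* Condition on $\mathcal G_t$, and drop the round index and the prompt. Let $\Pi$ be the current posterior, $X_1,X_2$ the two draws and $A$ the selected response.

**The selected score.** Take an optimal coupling of $\nu$ and $\Pi$, which exists by compactness. Draw $Y_i$ from its conditional law given $X_i$. Then $Y_i\sim\Pi$, and $D_i=\|X_i-Y_i\|$ satisfies $\mathbb ED_i^2=W_2(\nu,\Pi)^2=e_t^2$. Define

$$
Z_y(\theta)=\frac{g_\theta(y)-\mu(y)}{s(y)},\qquad M=\max_{i,y}\,[Z_y(Y_i)]_+.
$$

If $s(y)=0$, then $g_\theta(y)=\mu(y)$ almost surely under $\Pi$, and we set $Z_y=0$. Gaps are $S$-Lipschitz in $\theta$, so the rule (1) gives, almost surely,

$$
\max_y g_{Y_1}(y)-SD_1\ \le\ \max_i g_{X_i}(A)\ \le\ \mu(A)+s(A)M+S\sqrt{D_1^2+D_2^2}.
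$$

Since $Y_1$ has the law of $\theta^\star$, the first maximum has expectation $\mathbb E\max_y g_{\theta^\star}(y)$. Since $A$ is independent of $\theta^\star$, we have $\mathbb E\mu(A)=\mathbb Eg_{\theta^\star}(A)$. Taking expectations and applying Cauchy–Schwarz yields

$$
\mathbb Er\le\sqrt{\mathbb EM^2\;\mathbb Es(A)^2}+(1+\sqrt2)Se_t.
$$

To obtain (5), it remains to show $\mathbb EM^2\le C_K^2$.

**Arbitrary priors.** There are at most $K$ functions $Z_y$, each a linear combination of the $d$ centered coordinates of $\theta$. Their span in $L^2(\Pi)$ thus has an orthonormal basis $f_1,\dots,f_m$ with $m\le\min\{d,K\}$. Each $Z_y$ has norm at most one, so Cauchy–Schwarz gives $Z_y^2\le\sum_j f_j^2$ almost surely. Hence

$$
\mathbb EM^2\le\sum_{i=1}^2\sum_{j=1}^m\mathbb Ef_j(Y_i)^2=2m\le\min\{2d,2K\}.
$$

**Log-concave priors.** Since $\log\sigma$ is concave, (2) shows that $\Pi$ has a log-concave density $\pi$. When $s(y)>0$, the function $Z_y$ is affine and nonconstant, so its law under $\Pi$ is atomless. Its survival function is log-concave by Prékopa's theorem applied to $\pi(\theta)\mathbf 1\{Z_y(\theta)>z\}$. Lemma B.2 and a union bound give, for $u>0$,

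$$
\Pr(M>u)\le\min\{1,\,2Ke^{1-u}\}=\Pr(L_K+\eta>u),
$$

where $\eta$ is standard exponential. Therefore $\mathbb EM^2\le\mathbb E(L_K+\eta)^2=L_K^2+2L_K+2$.

**Summation.** This proves (5) at almost every history. The variables $Y_i$ do not appear in (5), so the coupling need not be chosen measurably across histories. Take unconditional expectations, sum over $t$, and apply Jensen's inequality:

$$
\mathbb ER_T\le C_K\Big(T\sum_{t=1}^T\mathbb E\,s_t(y_t)^2\Big)^{1/2}+(1+\sqrt2)S\sum_{t=1}^T\mathbb Ee_t.
$$

Lemma B.1 and $R_T\le T$ give (3). $\square$
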